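\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{setspace}
\usepackage{tikz}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{\textbf{Correlated Luck and the Design of Limited Partnership Agreements}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Deals made in one industry tend to be of similar quality, and they also tend to get lucky together. How does the second kind of correlation change the contract between a general partner (GP) and her investors? I study the model of Rezaei (2021) with $n$ identical deals, where pay is monotone and may be forfeited after a write-off. If luck has a Gaussian common factor with correlation $\rho\in(0,1)$, the GP's rent under the optimal contract is $n^{2-1/\rho+o(1)}$. It vanishes in large funds when $\rho<1/2$ and diverges when $\rho>1/2$. The same threshold governs the form of the contract. Below it, a convex limit schedule is optimal. Above it, under a likelihood-ratio condition on deal quality, optimal schedules converge to a unique waterfall: a hurdle, a 100\% catch-up, and then a declining rate of carried interest. Above the threshold, correlated quality also costs the investors of a large fund more than independent quality, which reverses the known two-deal result.
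\end{abstract}
\thispagestyle{empty}
\newpage
\onehalfspacing

\section{Introduction}

A general partner (GP) who finds no good deals can still invest her limited partners' (LPs') money in bad ones and hope for the best. The partnership agreement must pay her enough for doing nothing that she declines this gamble, and that payment is a rent. Paying on the whole portfolio reduces the rent, because a long record of successes is harder to produce by luck than a single success.

Rezaei (2021) studies this problem for a fund with two deals. He finds that correlation between the deals lowers the cost of the whole-portfolio contract. His correlation concerns \emph{quality}: if one search turns up a good deal, the other is likely to do so. The \emph{luck} of bad deals is independent in his model. Yet a boom in an industry lifts its weak firms together. Suppose a bad deal succeeds with probability $1/4$. With independent luck, the reward for two successes can be sixteen times the fee for doing nothing before the GP is tempted to gamble. With perfectly correlated luck it can be only four times that fee.

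This paper asks what the optimal agreement looks like when both kinds of correlation are present. The fund has $n$ identical deals. Contracts may depend on the outcome of each deal, are monotone, and may cancel the GP's pay after a write-off, as Rezaei's optimal contract does. The key quantity is the probability $m_n$ that $n$ bad deals all succeed. For the results on large funds I assume that it decays like $n^{-\alpha}$, up to a slowly varying factor. In the one-factor Gaussian model with correlation $\rho$, this holds with $\alpha=1/\rho-1$.

First, I show that the optimal rent is asymptotic to $\zeta^*nm_n$, and I characterize the constant $\zeta^*$. The total rent therefore vanishes if $\alpha>1$ and diverges if $\alpha<1$. Luck determines the exponent, while quality affects only the constant. If greater focus raises both correlations in the Gaussian model, it raises the rent of every sufficiently large fund.

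Second, the optimal contract changes form at $\alpha=1$. For $\alpha\geq1$ a convex limit schedule with no hurdle is optimal. For $\alpha<1$, provided the quality factor satisfies a likelihood-ratio condition, optimal schedules converge to a unique limit with three regions, each reached with positive probability. The LP takes all profit up to a hurdle. The GP then takes every additional dollar until she has caught up with a carried interest schedule that starts from the first dollar of profit. After that they share. These are the tiers of the waterfall used in practice, except that the optimal rate of carry declines with profit.

Third, the effect of correlation in quality changes sign at the same point. For $\alpha>1$ it weakly lowers $\zeta^*$, in line with Rezaei (2021). For $\alpha<1$ independent quality is strictly the best case for the LP, and perfectly correlated quality is a worst case.

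I also examine two remedies. Spreading the fund across independent sectors improves the exponent in steps, according to how many of the best sectors can be left out while the rest still cover the cost of effort. Conditioning pay on a single outside bad deal that shares the fund's luck makes the rent vanish, for any distribution of luck.

This work belongs to the literature on pooled incentives. Diamond (1984) and Laux (2001) show that pooling many independent projects removes agency costs, and it is well known that perfect correlation undoes the gain (Tirole 2006, Section 4.2). Bond and Gomes (2009) obtain threshold contracts when pay is capped. Saig, Talgam-Cohen and Tolkowsky (2026) allow dependent tasks. They give conditions for all-or-nothing and threshold contracts to be optimal, and they study computation and the largest possible gain from pooling. In these multitask models the agent chooses effort only. Here she also decides, after learning quality, which projects to gamble on. That decision produces the power law and the concave carry. To my knowledge, the threshold in the rent and the accompanying changes in the contract and in the comparative statics are new.

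Among theories of carried interest, the closest is Axelson, Str\"omberg and Weisbach (2009). In their two-deal fund, investors hold debt and levered equity, so the GP's claim already resembles a waterfall. Riddiough (2024) interprets the catch-up as a way for skilled managers to extract fees. My result determines the schedule on a continuum of outcomes and ties the catch-up to the correlation of luck.

Several tools come from earlier work. Foster and Young (2010) study managers who mimic a skilled record by gambling. Barron, Georgiadis and Swinkels (2020) replace a contract by its value to an agent who gambles optimally, as I do in Lemma \ref{lem:value}. The single-crossing argument in Lemma \ref{lem:cross} adapts Innes (1990). Pinasco, Smucler and Zalduendo (2020) prove that equicorrelated Gaussian orthant probabilities behave like $n^{1-1/\rho}$ up to logarithmic factors. The outside deal is a form of relative performance evaluation (Holmstr\"om 1982).

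Section \ref{sec:model} sets up the model and Section \ref{sec:portfolio} treats a fund of given size. Section \ref{sec:large} contains the main results. Section \ref{sec:ext} studies the two remedies and Section \ref{sec:concl} concludes. Proofs are in Appendix A, and Appendix B examines two of the assumptions.

\section{Model}\label{sec:model}

An LP (he) commits capital $nI$ to a GP (she) who has no wealth and an outside option of zero. Both are risk-neutral. The GP is reputable in the sense of Rezaei (2021), so she can be paid even if she makes no investment. There are $n$ projects, each requiring $I$. A good project returns $R>I$. A bad project returns $R$ with probability $p\in(0,1)$ and otherwise returns $0$, which I call a \emph{write-off}. Capital that is not invested returns $I$. Write
\[
\Delta=R-I .
\]
A project on which the GP exerts effort, at cost $c>0$, is good with probability $\lambda\in(0,1)$. Without effort it is bad.

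At $t=0$ the LP offers a contract, and the GP privately chooses the set $D$ of projects on which to exert effort. At $t=1$ she privately observes which projects are good and makes all her investments. At $t=2$ the vector of returns $x\in\{0,I,R\}^n$ is verified and she is paid $s(x)$. She breaks ties in the LP's favor. Contracts satisfy two conditions.
\begin{itemize}
\item \textbf{Limited Liability:} $0\leq s(x)\leq\sum_i x_i$.
\item \textbf{Monotonicity:} $s$ is nondecreasing in each $x_i$, and raising one $x_i$ from $I$ to $R$ raises $s$ by at most $\Delta$.
\end{itemize}
Thus both parties weakly gain from an additional success. The GP never gains from a write-off, but she may lose all her pay because of one. Write-offs do not occur under efficient investment, and Rezaei (2021) likewise allows this penalty. Appendix B shows what happens without it.

\begin{assumption}\label{as:npv}
$pR<I$.
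\end{assumption}

The first best is then to exert effort on every project and invest in the good ones only, provided $\lambda\Delta>c$. It yields $n(\lambda\Delta-c)$. The \emph{loss} of a contract is this amount minus the LP's expected profit, and $L_n$ is the infimum of the loss over all contracts. The GP's \emph{rent} is her expected pay net of effort costs.

\subsection{Deal-by-deal contract}

For one project, Rezaei (2021, Section 2.1) shows that the cheapest contract inducing the first-best strategy is
\[
s(0)=0,\qquad s(I)=\frac{pc}{\lambda(1-p)},\qquad s(R)=\frac{c}{\lambda(1-p)} .
\]
The rent equals $s(I)$. I assume that the LP makes a profit from this contract.

\begin{assumption}\label{as:fund}
$\displaystyle \lambda\Delta-c>\frac{pc}{\lambda(1-p)}$.
\end{assumption}

Assumptions \ref{as:npv} and \ref{as:fund} hold throughout. Paying deal by deal costs $n$ times the one-project rent, however the projects are correlated.

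\section{Optimal Portfolio Contracting}\label{sec:portfolio}

\subsection{Two sources of correlation}

Let $\Lambda$ and $P$ be independent random variables in $[0,1]$ with means $\lambda$ and $p$. Neither party observes them. Given the \emph{quality factor} $\Lambda$, each project belongs to a set $\G$ independently with probability $\Lambda$. The good projects are those in $\G\cap D$. Given the \emph{luck factor} $P$, bad projects succeed with probability $P$, independently of each other and of quality.

Let $K_e$ be the number of good projects when $|D|=e$, and let
\[
m_j=\E[P^j],\qquad m_0=1,
\]
be the probability that $j$ given bad projects all succeed. A constant factor means independence, and a factor with values in $\{0,1\}$ means perfect correlation. I call quality \emph{more correlated} after a mean-preserving spread of $\Lambda$. With $n=2$ and $P\equiv p$, this is Rezaei's model for identical, nonnegatively correlated projects. His correlation parameter is $\E[\Lambda^2]/\lambda$.

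\subsection{Whole-portfolio contract}

A \emph{schedule} $(w_0,\dots,w_n)$ is the contract that pays $w_k$ after $k$ successes and no write-off, and nothing after a write-off.\footnote{If $R/I$ is irrational, total cash flow reveals whether there was a write-off, so a schedule is a function of total cash flow alone.} The cheapest schedule that induces the first-best strategy solves
\begin{align}
\min_{w}\quad & \E[w_{K_n}]-nc \label{eq:obj}\\
\text{subject to}\quad & w_0\geq0,\quad 0\leq w_{k+1}-w_k\leq\Delta && (0\leq k<n), \label{eq:M}\\
& w_k\geq m_j\,w_{k+j} && (k,j\geq0,\ k+j\leq n), \label{eq:G}\\
& \E[w_{K_n}]-nc\geq\E[w_{K_e}]-ec && (0\leq e\leq n). \label{eq:E}
\end{align}
Constraint \eqref{eq:G} stops a GP with $k$ good projects from adding $j$ bad ones, and \eqref{eq:E} makes her work on all projects. I call a solution an \emph{optimal schedule}.

\begin{proposition}[Schedules are optimal]\label{prop:reduce}
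The value of \eqref{eq:obj}--\eqref{eq:E} is $L_n$, and every optimal schedule is an optimal contract. Moreover $L_n/n$ is nonincreasing in $n$.
\end{proposition}

So the LP gains nothing from treating projects differently, tolerating bad investments or accepting less effort, and $L_n$ is the GP's rent.

With independent luck, $m_j=p^j$ and it is enough to deter one bad investment at a time. With correlated luck, $m_{i+j}\geq m_im_j$, and large gambles are the more tempting ones. In particular, pay can never exceed the curve $w_0/m_k$. The curvature of this bound drives the results.

\begin{proposition}[A fund of given size]\label{prop:finite}
Let $\omega_k=1/m_k$.
\begin{enumerate}
\item If $\omega$ is convex on $\{0,\dots,n\}$, an optimal schedule is
\begin{equation}\label{eq:convex}
w_k(z)=z+\sum_{i<k}\min\{z(\omega_{i+1}-\omega_i),\,\Delta\},
\end{equation}
where $z$ is the unique solution of $\E[w_{K_n}(z)]=z+nc$. The rent is $L_n=z$, and it weakly falls as quality becomes more correlated.
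\item If $\omega$ is concave on $\{0,\dots,n\}$, then
\[
L_n\leq\frac{nc}{\lambda}\,\frac{m_n}{1-m_n},
\]
with equality when quality is perfectly correlated.
\end{enumerate}
\end{proposition}

In the first case, the reward for a record is inversely proportional to the chance of producing it by luck, until the GP's share of marginal profit reaches 100\%. If $n=2$, $P\equiv p$ and the bound $\Delta$ is slack, this gives Rezaei's contract $w_0=pw_1=p^2w_2$. Convex pay makes a dispersed number of good projects attractive to the GP, so correlation in quality lets the LP cut the fee.

In the second case the bound is concave, and perfectly correlated quality is a worst case. With two projects, the first case applies when the correlation coefficient between the returns of two bad projects is at most $(1-p)/(2-p)$. The second applies when it is at least this number.

\section{Large Funds}\label{sec:large}

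A large gamble succeeds mainly in states where $P$ is close to one. In this section I assume that these states have a power tail.

\begin{assumption}\label{as:tail}
The function $F(\epsilon)=\Pr(P\geq1-\epsilon)$ is positive, and for some $\alpha\in(0,\infty)$ it satisfies $F(u\epsilon)/F(\epsilon)\to u^\alpha$ as $\epsilon\downarrow0$, for every $u>0$.
\end{assumption}

Karamata's Tauberian theorem says that if a distribution function $U$ on $[0,\infty]$ is regularly varying at zero with index $\alpha$, then $\int e^{-ny}\,dU(y)\sim\Gamma(1+\alpha)U(1/n)$ (Feller 1971, Section XIII.5). Applying it to $-\log P$, and using that $m_j$ is monotone, gives
\begin{equation}\label{eq:RV}
m_n\sim\Gamma(1+\alpha)F(1/n)=n^{-\alpha+o(1)},\qquad
\frac{m_n}{m_j}=(1+o(1))\Big(\frac jn\Big)^{\alpha},
\end{equation}
where the second relation is uniform over $\delta n\leq j\leq n$ for each $\delta>0$.

\subsection{The rent}

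The \emph{scaled} version of a schedule is the piecewise linear function on $[0,1]$ with value $w_k/n$ at $k/n$. It gives pay per project as a function of the fraction $x$ of successes. Profit per project is $\Delta x$.

Let $\F$ be the set of nondecreasing, $\Delta$-Lipschitz functions $f$ on $[0,1]$ such that
\begin{equation}\label{eq:F}
f(0)=0,\qquad \E[f(\Lambda)]=c,\qquad \E[f(t\Lambda)]\leq ct\quad\text{for all }t\in[0,1].
\end{equation}
These functions just cover the cost of full effort and make it unprofitable to work on only a fraction $t$ of the projects. Define
\begin{equation}\label{eq:zeta}
\zeta^*=\inf\{\zeta:\ \text{some }f\in\F\text{ has }f(x)\leq\zeta x^\alpha\text{ on }[0,1]\}.
\end{equation}
An \emph{optimal limit schedule} is an $f\in\F$ with $f(x)\leq\zeta^*x^\alpha$.

\begin{proposition}[Rent in a large fund]\label{prop:rate}
Under Assumption \ref{as:tail}, for every distribution of $\Lambda$, we have $0<\zeta^*<\infty$ and
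\[
L_n=(\zeta^*+o(1))\,n\,m_n .
\]
Every sequence of scaled optimal schedules with $n\to\infty$ has a uniformly convergent subsequence, and every such limit is an optimal limit schedule.
\end{proposition}

To cover her effort, the GP must be paid an amount of order $n$ for a record of order $n$ successes. She can produce such a record without effort with probability of order $m_n$. This explains the lower bound. The main work is to show that all other combinations of shirking and gambling can be deterred exactly, at a further cost that is negligible even when $nm_n$ tends to zero.

\begin{proposition}[Correlation in quality]\label{prop:quality}
Let Assumption \ref{as:tail} hold.
\begin{enumerate}
\item If $\alpha\geq1$, set
\[
f_\zeta(x)=\int_0^x\min\{\zeta\alpha y^{\alpha-1},\Delta\}\,dy .
\]
Then $\zeta^*$ is the unique solution of $\E[f_\zeta(\Lambda)]=c$. The convex function $f_{\zeta^*}$ is an optimal limit schedule, and it is the only one if $\Lambda$ has full support. The constant $\zeta^*$ weakly falls as quality becomes more correlated. If $\alpha=1$, then $\zeta^*=c/\lambda$.
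\item If $\alpha<1$, then
\[
\frac{c}{\lambda^\alpha}\leq\zeta^*\leq\frac c\lambda .
\]
The lower bound is attained if and only if quality is independent. The upper bound is attained if quality is perfectly correlated. Moreover, $\zeta^*$ strictly rises if $\Lambda$ is replaced by $\Lambda W\leq1$, where $W\geq0$ is nonconstant, independent of $\Lambda$ and has mean one.
\end{enumerate}
\end{proposition}

When $\alpha<1$, doubling the length of a record less than doubles the reward that can safely be offered for it. Correlation in quality moves probability toward very long and very short records. The LP cannot pay enough for the long ones to offset the short ones, so he has to raise the fee.

\subsection{The hurdle and the catch-up}

For $\alpha<1$, $h\geq0$ and $\zeta>0$, define the \emph{waterfall}
\[
f_{h,\zeta}(x)=\min\{\Delta(x-h)^+,\ \zeta x^\alpha\}=
\begin{cases}
0 & \text{if }x\leq h,\\
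\Delta(x-h) & \text{if }h\leq x\leq\bar h,\\
\zeta x^\alpha & \text{if }x\geq\bar h,
\end{cases}
\]
where $\bar h$ is the unique positive solution of $\Delta(x-h)=\zeta x^\alpha$. Since $\zeta\bar h^{\alpha-1}\leq\Delta$, the slope beyond $\bar h$ is less than $\Delta$. So the waterfall is nondecreasing and $\Delta$-Lipschitz.

\begin{assumption}\label{as:mlr}
$\Lambda$ has a positive, continuously differentiable density $\psi$ on $(0,1)$, and $\eta(x)=x\psi'(x)/\psi(x)$ is strictly decreasing.
\end{assumption}

This is a monotone likelihood ratio condition for the family $t\Lambda$: a larger fraction of successes is evidence of more effort. It holds for every beta distribution whose second parameter exceeds one.

\begin{proposition}[Optimality of the waterfall]\label{prop:waterfall}
Let Assumption \ref{as:tail} hold with $\alpha<1$, and let Assumption \ref{as:mlr} hold. The equations
\begin{align}
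\E[f_{h,\zeta}(\Lambda)]&=c, \label{eq:w1}\\
\Delta\,h\,\Pr(h<\Lambda<\bar h)&=(1-\alpha)\,\zeta\,\E\big[\Lambda^\alpha\mathbf 1_{\{\Lambda>\bar h\}}\big] \label{eq:w2}
\end{align}
have exactly one solution with $h\geq0$ and $\zeta>0$. It satisfies $\zeta=\zeta^*$ and
\[
0<h<\bar h<1 .
\]
The waterfall $f_{h,\zeta^*}$ is the unique optimal limit schedule, and scaled optimal schedules converge to it uniformly.
\end{proposition}

To keep the fee low, the LP would like to pay as much as the bound $\zeta x^\alpha$ allows. But under a concave schedule the GP's marginal pay is below her average pay. If average pay just covers her cost, she shirks on the last projects. The LP must therefore withhold pay somewhere, and the most useful place is at poor outcomes. This is the hurdle. Past the hurdle he returns to the bound as fast as monotonicity permits, which gives the 100\% catch-up. From $\bar h$ on, the GP receives what she would have received with no hurdle. Equation \eqref{eq:w2} says that the incentive added by the catch-up offsets the incentive lost to the concavity of the carry.

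\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=5cm,y=3.6cm,font=\small]
\draw[->] (0,0)--(1.08,0) node[right]{$x$};
\draw[->] (0,0)--(0,1.05) node[above]{pay};
\draw[dashed,domain=0:1,samples=50] plot(\x,{\x*\x});
\draw[very thick,domain=0:0.6,samples=40] plot(\x,{\x*\x});
\draw[very thick] (0.6,0.36)--(1,0.84);
\node at (0.5,-0.27){$\alpha>1$};
\begin{scope}[xshift=7cm]
\draw[->] (0,0)--(1.08,0) node[right]{$x$};
\draw[->] (0,0)--(0,1.05) node[above]{pay};
\draw[dashed,domain=0:1,samples=100] plot(\x,{0.5*sqrt(\x)});
\draw[very thick] (0,0)--(0.3,0)--(0.631,0.397);
\draw[very thick,domain=0.631:1,samples=30] plot(\x,{0.5*sqrt(\x)});
\draw[dotted] (0.631,0)--(0.631,0.397);
\node[below] at (0.3,0){$h$};
\node[below] at (0.631,0){$\bar h$};
\node at (0.5,-0.27){$\alpha<1$};
\end{scope}
\end{tikzpicture}
\caption{Sketch of the limit schedules in Propositions \ref{prop:quality} and \ref{prop:waterfall} (solid) and the bound $\zeta^*x^\alpha$ (dashed).}
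\end{figure}

\subsection{Gaussian luck}

Suppose that bad project $i$ succeeds when
\[
\sqrt\rho\,Z+\sqrt{1-\rho}\,Z_i\geq-\Phi^{-1}(p),
\]
where $Z,Z_1,Z_2,\dots$ are independent standard normal variables with distribution function $\Phi$, and $0<\rho<1$. Then
\begin{equation}\label{eq:gauss}
P=\Phi\Big(\frac{\sqrt\rho\,Z+\Phi^{-1}(p)}{\sqrt{1-\rho}}\Big).
\end{equation}

\begin{proposition}[The threshold one half]\label{prop:gauss}
Let $P$ be given by \eqref{eq:gauss}.
\begin{enumerate}
\item Assumption \ref{as:tail} holds with $\alpha=1/\rho-1$. Hence, for every distribution of $\Lambda$,
\[
L_n=n^{2-1/\rho+o(1)} .
\]
\item Let $\rho=1/2$. Then $L_n\to0$ if $p<1/2$ and $L_n\to\infty$ if $p>1/2$. If $p=1/2$, then $L_n=c/\lambda$ for every $n$.
\item If $\rho\leq1/2$ and $p\leq1/2$, schedule \eqref{eq:convex} is optimal for every $n$.
\item If $\Lambda$ has the form \eqref{eq:gauss} with mean $\lambda\leq1/2$ and its own correlation $\rho_Q\in(0,1/2)$, then Assumption \ref{as:mlr} holds.
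\end{enumerate}
\end{proposition}

Deal-by-deal pay costs a constant times $n$. The optimal rent is roughly $1/n$ at $\rho=1/3$, roughly $\sqrt n$ at $\rho=2/3$, and has an exponent close to one when $\rho$ is close to one. Part 4 does not cover a quality factor with $\rho_Q>1/2$. Propositions \ref{prop:rate} and \ref{prop:quality} still apply in that case, but I do not claim that the limit is a waterfall.

\section{Extension}\label{sec:ext}

\subsection{Several sectors}

Divide the fund into a fixed number $J$ of sectors with $N=n/J$ projects each. Sector $j$ has its own factors $(\Lambda_j,P_j)$, and these pairs are independent copies of $(\Lambda,P)$. Contracts may again depend on the whole vector of returns. Let $\Lambda_{(1)}\leq\dots\leq\Lambda_{(J)}$ be the ordered quality factors, and put
\[
A_\ell=\frac\Delta J\,\E\big[\Lambda_{(1)}+\dots+\Lambda_{(J-\ell)}\big].
\]
Thus $nA_\ell$ is the fund's expected profit when its $\ell$ best sectors are left out. We have $A_0=\lambda\Delta>c$ and $A_J=0$.

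\begin{proposition}[Diversification across sectors]\label{prop:sectors}
Let Assumption \ref{as:tail} hold and suppose that $A_{\ell-1}>c>A_\ell$. Then $L_n/(nm_n^{\ell})$ stays between two positive constants as $N\to\infty$. With Gaussian luck, the loss vanishes if $\rho<\ell/(\ell+1)$ and diverges if $\rho>\ell/(\ell+1)$.
\end{proposition}

If the contract disregards the $\ell-1$ best sectors, a GP who has done no work needs $\ell$ simultaneous booms. The LP can go on disregarding sectors only while the remaining profit is enough to pay for all the effort. For example, splitting a fund into two sectors leaves the exponent unchanged if the worse sector's expected profit is below the whole fund's cost of effort.

\subsection{A benchmark deal}

Return to a single sector. Suppose the contract can also depend on the return of one bad project outside the fund. Given $P$, this project succeeds with probability $P$, independently of everything else, and its return is revealed at $t=2$. Limited liability and monotonicity must hold for each value of that return.

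\begin{proposition}[One benchmark is enough]\label{prop:bench}
With one benchmark deal, the loss tends to zero as $n\to\infty$ for all distributions of $P$ and $\Lambda$. This is achieved by contracts that pay only when the benchmark fails.
\end{proposition}

A large gamble pays off mainly when almost every bad project succeeds. In those states the benchmark is very likely to succeed too. Requiring it to fail divides an honest GP's chance of being paid by a constant, while a gambler's chance falls to $o(1/n)$.

\section{Conclusion}\label{sec:concl}

Correlation in quality and correlation in luck have different effects on a partnership agreement. In a large fund of identical deals with forfeitable pay, the tail of the luck factor sets the order of the GP's rent. It also decides whether correlation in quality helps or harms the LP. Under a likelihood-ratio condition on quality, it decides whether the optimal limit contract is convex or has a hurdle and a catch-up. The model thus suggests that catch-up clauses should be most useful where weak deals tend to be rescued together, and that empirical work on fund focus should measure the two correlations separately.

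\section{Appendix A: Proofs}

\subsection{Two preliminary lemmas}

The two lemmas are stated for $J\geq1$ sectors, and the main model is the case $J=1$. Let $m(S)$ be the probability that all projects in $S$ succeed if they are bad. A function $v$ on sets of projects is \emph{sound} if
\begin{align}
&v\geq0\quad\text{and}\quad0\leq v(G\cup\{i\})-v(G)\leq\Delta, \label{eq:S1}\\
&v(G)\geq m(S)\,v(G\cup S)\quad\text{whenever }S\cap G=\emptyset. \label{eq:S2}
\end{align}
Soundness is preserved under multiplication by a number in $[0,1]$. If $J=1$ and $v(G)=w_{|G|}$, it is the same as \eqref{eq:M} and \eqref{eq:G}.

\begin{lemma}\label{lem:value}
Let $s\geq0$ satisfy monotonicity, and let $V(G)$ be the GP's highest expected pay when the set of good projects is $G$. Then $V$ is sound.
\end{lemma}

\begin{proof}
Investing in every good project is optimal, by monotonicity. If project $i$ becomes good and is funded, its return becomes $R$, so $V(G\cup\{i\})\geq V(G)$. A GP with good set $G$ can copy the choice of one with good set $G\cup\{i\}$ but leave $i$ unfunded. This changes $x_i$ from $R$ to $I$ and costs her at most $\Delta$. This proves \eqref{eq:S1}.

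Next let her copy the choice of a GP with good set $G\cup S$, funding $S$ as well. Let $\chi(P_1,\dots,P_J)$ be the expected pay of the GP being copied, given the luck factors. It is nondecreasing because $s$ is. Counting only the event that all of $S$ succeeds, and writing $S_j$ for the part of $S$ in sector $j$,
\[
V(G)\geq\E\Big[\chi\prod_jP_j^{|S_j|}\Big]\geq m(S)\,\E[\chi]=m(S)\,V(G\cup S).
\]
The middle step is Harris's inequality: nondecreasing functions of independent random variables are nonnegatively correlated.
\end{proof}

Suppose $b$ satisfies \eqref{eq:S1}. The \emph{forfeiture contract} based on $b$ pays $b(G)$ if the set of successes is $G$ and there is no write-off, and pays zero otherwise. It is monotone, and it satisfies limited liability if $b(\emptyset)\leq nI$. Its value is
\begin{equation}\label{eq:closure}
\hat b(G)=\max_{S\cap G=\emptyset}m(S)\,b(G\cup S),
\end{equation}
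so $\hat b$ is sound by Lemma \ref{lem:value}. If $b$ is itself sound, then $\hat b=b$ and it is optimal to fund exactly the good projects. If $S$ attains the maximum in \eqref{eq:closure} for $G\cup\{i\}$, using the same $S$ for $G$ gives
\begin{equation}\label{eq:incr}
\hat b(G\cup\{i\})-\hat b(G)\leq\Delta\,m(S).
\end{equation}

\begin{lemma}\label{lem:spread}
Let $v$ be sound and put $U(D)=\E[v(\G\cap D)]-c|D|$. Suppose $D\neq\emptyset$ and $U(D)\geq U(D')$ for all $D'\subseteq D$. Then there is a sound $\bar v$ under which full effort is optimal and the rent is $\frac n{|D|}U(D)$. If $J=1$, then $\bar v(G)$ depends only on $|G|$.
\end{lemma}

\begin{proof}
Let $\pi$ be uniform on the group of permutations that map sectors to sectors. Each such permutation preserves $m$ and the law of $\G$, and $\Pr(\pi(i)\in D)=|D|/n$ for every $i$. Set
\[
\bar v(G)=\frac n{|D|}\,\E_\pi\big[v(\pi G\cap D)\big].
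\]
Adding $i$ to $G$ affects the term in brackets only when $\pi(i)\in D$, so $\bar v$ satisfies \eqref{eq:S1}. It satisfies \eqref{eq:S2} because $m(\pi S\cap D)\geq m(S)$. For any effort set $D'$,
\[
\E[\bar v(\G\cap D')]-c|D'|=\frac n{|D|}\,\E_\pi\big[U(\pi D'\cap D)\big]\leq\frac n{|D|}\,U(D),
\]
with equality when $D'$ contains all projects.
\end{proof}

I will use the following consequence. Let $V$ be sound, and let $D$ maximize
\[
\gamma(D)=\frac{\E[V(\G\cap D)]-V(\emptyset)}{|D|}
\]
over nonempty sets. Suppose $\gamma(D)\geq c$. For $v=(c/\gamma(D))V$ we have $U(D')\leq v(\emptyset)=U(D)$ for every $D'$. By Lemma \ref{lem:spread}, some sound function induces full effort with
\begin{equation}\label{eq:spread}
\text{rent}\ \leq\ \frac n{|D|}\,V(\emptyset).
\end{equation}

\subsection{Proof of Proposition \ref{prop:reduce}}

Let $r_n$ be the value of \eqref{eq:obj}--\eqref{eq:E} and put $r=pc/(\lambda(1-p))$. The schedule $w_k=nr+kc/\lambda$ is feasible: \eqref{eq:E} holds with equality, and $w_{k+j}/w_k\leq1/p\leq1/m_j$ for $j\geq1$. The linear program is bounded below by zero, so it has a solution, and $r_n\leq nr$.

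Since $c/\lambda<\Delta$ and $p\Delta<(1-p)I$, we have $r<I$. By \eqref{eq:E} with $e=0$, every solution has $w_0\leq r_n<nI$. It therefore satisfies limited liability and induces the first-best strategy. Hence $L_n\leq r_n$.

Conversely, take any contract, with value $V$, optimal effort set $D$ and rent $U(D)\geq0$. The GP's information is independent of luck, so each bad investment has negative expected value. Total surplus is thus at most $|D|(\lambda\Delta-c)$, and
\begin{equation}\label{eq:loss}
\text{loss}\ \geq\ (n-|D|)(\lambda\Delta-c)+U(D).
\end{equation}
Lemmas \ref{lem:value} and \ref{lem:spread} give $U(D)\geq|D|\,r_n/n$. Assumption \ref{as:fund} gives $\lambda\Delta-c>r\geq r_n/n$. So the loss is at least $r_n$.

Finally, let $w$ be optimal for $e<n$ projects and fix $D$ with $|D|=e$. The function $v(G)=w_{|G\cap D|}$ is sound, and Lemma \ref{lem:spread} gives $r_n\leq(n/e)\,r_e$.

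\subsection{Proof of Proposition \ref{prop:finite}}

\emph{Part 1.} The increments of $\omega$ are nondecreasing, and they are positive because $\omega_1>\omega_0$. The function $Q(z)=\E[w_{K_n}(z)]-z$ is continuous, concave and nondecreasing. It is zero at zero and equals $n\lambda\Delta>nc$ for large $z$. So $Q(z)=nc$ has a unique solution.

I first check that $w=w(z)$ is feasible. Constraint \eqref{eq:M} is clear. The ratios
\[
\frac{w_0}{\omega_0}=z,\qquad\frac{w_{i+1}-w_i}{\omega_{i+1}-\omega_i}=\min\Big\{z,\frac{\Delta}{\omega_{i+1}-\omega_i}\Big\}\quad(i=0,1,\dots)
\]
form a nonincreasing sequence, and the numbers $w_k/\omega_k$ are its running weighted averages. Hence $w_k/\omega_k$ is nonincreasing. Since $m_{k+j}\geq m_km_j$,
\[
w_{k+j}/w_k\leq\omega_{k+j}/\omega_k\leq\omega_j,
\]
which is \eqref{eq:G}. Let $X_i$ be the indicator of $i\in\G$, and take $K_e=X_1+\dots+X_e$. The second difference of $e\mapsto\E[w_{K_e}]$ is
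\[
\E\big[X_{e+1}X_{e+2}\,(w_{K_e+2}-2w_{K_e+1}+w_{K_e})\big]\geq0,
\]
because $w$ is convex. So $\E[w_{K_e}]-ec$ is convex in $e$. It equals $z$ at $e=0$ and at $e=n$, which gives \eqref{eq:E}.

Now let $v$ be a feasible schedule with rent $u$. Then $v_0\leq u$ by \eqref{eq:E}, and so $v_k\leq u\omega_k$ by \eqref{eq:G}. The schedule $w(u)$ equals $u\omega_k$ up to some index and rises by $\Delta$ at each later step. With \eqref{eq:M}, this gives $v\leq w(u)$. Hence $Q(u)\geq nc$ and $u\geq z$.

The Bernstein polynomial of a convex sequence is convex, so $\E[w_{K_n}(z)\mid\Lambda]$ is convex in $\Lambda$. A mean-preserving spread therefore weakly raises $Q$ and weakly lowers the root.

\emph{Part 2.} Let $z=nc/(\lambda(\omega_n-1))$ and $w_k=z+kc/\lambda$. Then \eqref{eq:M} and \eqref{eq:E} hold and the rent is $z$. By concavity,
\[
w_{k+j}/w_k\leq w_j/w_0=1+\tfrac jn(\omega_n-1)\leq\omega_j,
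\]
so \eqref{eq:G} holds and $L_n\leq z$. If $\Lambda\in\{0,1\}$, any feasible $v$ satisfies $nc\leq\lambda(v_n-v_0)\leq\lambda(\omega_n-1)v_0$. Its rent is at least $v_0\geq z$.

\subsection{Proof of Proposition \ref{prop:rate}}

Write $H_f(t)=\E[f(t\Lambda)]$. I use the bound $\E|K_e-e\Lambda|\leq\sqrt n$ for $e\leq n$. The next lemma concerns only the program \eqref{eq:obj}--\eqref{eq:E}, with value $r_n$. It holds for any $\Delta>0$ and for the moments $m_j$ of any distribution on $[0,1]$.

\begin{lemma}\label{lem:build}
Suppose $m_j\to0$. Let $g$ be nondecreasing and $\Delta$-Lipschitz on $[0,1]$, and zero on $[0,\delta]$ for some $\delta>0$. Suppose that for some $\epsilon\in(0,1)$,
\begin{equation}\label{eq:slack}
H_g(1)>\max\Big\{c,\ \sup_{0<t\leq1-\epsilon}\frac{H_g(t)}t\Big\}.
\end{equation}
Then for all large $n$,
\[
r_n\leq\frac n{1-\epsilon}\,\max_{0\leq j\leq n}m_j\,g(j/n).
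\]
\end{lemma}

\begin{proof}
Let $b_k=ng(k/n)$, and let $V_k=\max_{0\leq j\leq n-k}m_jb_{k+j}$ be the sound function given by \eqref{eq:closure}. Uniformly in $k$,
\[
b_k\leq V_k\leq b_k+\Delta\max_{j\leq n}jm_j=b_k+o(n).
\]
Put $\gamma_e=(\E[V_{K_e}]-V_0)/e$. Uniformly over $e\geq\delta n/2$, it follows that
\[
\gamma_e=\frac{H_g(e/n)}{e/n}+o(1).
\]
If $k+1\leq\delta n/2$, then either $V_{k+1}=0$ or the maximizing $j$ for $V_{k+1}$ exceeds $\delta n/2$. By \eqref{eq:incr}, $V_{k+1}-V_k\leq\Delta m_{\lfloor\delta n/2\rfloor}$ in both cases. Hence $\gamma_e=o(1)$ uniformly over $1\leq e\leq\delta n/2$.

By \eqref{eq:slack}, for large $n$ any maximizer $e$ of $\gamma_e$ has $e>(1-\epsilon)n$ and $\gamma_e>c$. Now \eqref{eq:spread} gives $r_n\leq V_0/(1-\epsilon)$.
\end{proof}

\emph{The constant.} Since $\lambda\Delta>c$, there is $h>0$ with $\E[\Delta(\Lambda-h)^+]=c$. The function $\Delta(x-h)^+$ is convex, so it belongs to $\F$, and it is at most $\Delta h^{-\alpha}x^\alpha$. Thus $\zeta^*<\infty$. Any $\zeta$ in \eqref{eq:zeta} satisfies $c\leq\zeta\,\E[\Lambda^\alpha]$, so
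\begin{equation}\label{eq:lower}
\zeta^*\geq c/\E[\Lambda^\alpha]>0.
\end{equation}

\emph{Upper bound.} Fix $a\in(0,1)$ such that $q(x)=\Delta(x-a)^+$ has $H_q(1)>c$. The ratio $H_q(t)/t=\Delta\,\E[(\Lambda-a/t)^+]$ is nondecreasing in $t$. It is strictly below $H_q(1)$ for $t<1$, because $\Pr(\Lambda>a)>0$.

Take $f\in\F$ with $f\leq\zeta x^\alpha$, and take $\epsilon\in(0,1)$. For $\tau>0$ let
\[
g=(1-\epsilon)(f-\tau)^++\epsilon q .
\]
This function is nondecreasing, $\Delta$-Lipschitz and zero near the origin. For $0<t\leq1-\epsilon$,
\[
H_g(1)\geq(1-\epsilon)c+\epsilon H_q(1)-\tau,\qquad
\frac{H_g(t)}t\leq(1-\epsilon)c+\epsilon\,\frac{H_q(1-\epsilon)}{1-\epsilon}.
\]
So \eqref{eq:slack} holds for small $\tau$. Also $g(x)\leq(\zeta+\epsilon\Delta a^{-\alpha})x^\alpha$. Since $g$ vanishes near the origin, Lemma \ref{lem:build} and \eqref{eq:RV} give
\[
\limsup_n\frac{L_n}{nm_n}\leq\frac{\zeta+\epsilon\Delta a^{-\alpha}}{1-\epsilon}.
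\]
Letting $\epsilon\downarrow0$ and $\zeta\downarrow\zeta^*$ shows that the limit superior is at most $\zeta^*$. In particular $L_n=o(n)$.

\emph{Lower bound.} Let $f_n$ be scaled optimal schedules. They are nondecreasing and $\Delta$-Lipschitz, with $0\leq f_n(0)\leq L_n/n\to0$. By the Arzel\`a--Ascoli theorem and the upper bound, every subsequence has a further subsequence along which $f_n\to f$ uniformly and $L_n/(nm_n)\to\zeta\leq\zeta^*$.

Dividing \eqref{eq:obj} by $n$ gives $H_f(1)=c$. Dividing \eqref{eq:E} by $n$, with $e=\lfloor tn\rfloor$, gives $H_f(t)\leq ct$. So $f\in\F$. By \eqref{eq:G}, $w_k\leq w_0/m_k\leq L_n/m_k$. For $x>0$ and $k=\lfloor nx\rfloor$, it follows from \eqref{eq:RV} that
\[
f(x)=\lim\frac{w_k}n\leq\lim\frac{L_n}{nm_n}\cdot\frac{m_n}{m_k}=\zeta x^\alpha .
\]
Hence $\zeta=\zeta^*$, and $f$ is an optimal limit schedule.

\subsection{Proof of Proposition \ref{prop:quality}}

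\emph{Part 1.} The map $\zeta\mapsto\E[f_\zeta(\Lambda)]$ is continuous, concave and nondecreasing. It starts at zero and tends to $\lambda\Delta$, so it equals $c$ at a unique point $\zeta_0$. The function $f_{\zeta_0}$ is convex, vanishes at zero and is at most $\zeta_0x^\alpha$. It therefore lies in $\F$, and $\zeta^*\leq\zeta_0$.

The function $f_\zeta$ equals $\zeta x^\alpha$ up to some point and has slope $\Delta$ afterwards. So every $f\in\F$ with $f\leq\zeta x^\alpha$ satisfies $f\leq f_\zeta$, which forces $\zeta\geq\zeta_0$. An optimal limit schedule lies below $f_{\zeta_0}$ and has the same expectation. Under full support the two coincide. Since $f_\zeta$ is convex, a mean-preserving spread weakly raises $\E[f_\zeta(\Lambda)]$ and weakly lowers $\zeta_0$. If $\alpha=1$, then $f_\zeta(x)=\min\{\zeta,\Delta\}x$ and $\zeta_0=c/\lambda$.

\emph{Part 2.} By \eqref{eq:lower} and Jensen's inequality, $\zeta^*\geq c/\lambda^\alpha$, strictly unless $\Lambda$ is constant. If $\Lambda$ is constant, the function $\min\{cx/\lambda,c\}$ lies in $\F$ and is at most $c(x/\lambda)^\alpha$.

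The function $cx/\lambda$ always lies in $\F$ and is at most $(c/\lambda)x^\alpha$. If $\Lambda\in\{0,1\}$, then $\E[\Lambda^\alpha]=\lambda$ and \eqref{eq:lower} matches this bound.

Finally, let $f\leq\zeta x^\alpha$ be an optimal limit schedule for $\Lambda W$, where $\zeta$ is the constant for $\Lambda W$. Extend $f$ by $f(1)$ beyond one and put $g(x)=\E[f(xW)]$. Then $g$ belongs to the set $\F$ for $\Lambda$, and $g\leq\zeta\,\E[W^\alpha]\,x^\alpha$. Since $\E[W^\alpha]<1$, the constant for $\Lambda$ is strictly below $\zeta$.

\subsection{Proof of Proposition \ref{prop:waterfall}}

For a Lipschitz function $f$ put $M(f)=\E[\Lambda f'(\Lambda)]$. Because $\Lambda$ has a density, dominated convergence shows that $M(f)$ is the left derivative of $H_f$ at $1$. It is also the right derivative if $f$ is Lipschitz on $[0,\infty)$. By \eqref{eq:F}, $M(f)\geq c$ for every $f\in\F$.

\begin{lemma}\label{lem:cross}
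Let $f$ be $\Delta$-Lipschitz with $0\leq f(x)\leq\zeta x^\alpha$ on $[0,1]$. Let $g=f_{h,\zeta}$ satisfy $H_g(1)=H_f(1)$ and differ from $f$ somewhere on $[0,1]$. Then $H_g(t)\leq H_f(t)$ for all $t\in(0,1)$, and $M(g)>M(f)$.
\end{lemma}

\begin{proof}
Let $d=g-f$. If $d(x_0)>0$, then $x_0>h$ and $f(x_0)<\Delta(x_0-h)$. The Lipschitz bound gives $f(x)<\Delta(x-h)$ for all $x\geq x_0$, and so $d\geq0$ on $[x_0,1]$. The continuous function $d$ has mean zero and is not identically zero, so it takes both signs. Hence there is $x^*\in(0,1)$ with $d\leq0$ on $[0,x^*]$ and $d\geq0$ on $[x^*,1]$.

The likelihood ratio of $t\Lambda$ with respect to $\Lambda$ is
\[
\beta_t(x)=\frac{\psi(x/t)}{t\,\psi(x)}\quad\text{for }x<t,\qquad\beta_t(x)=0\quad\text{for }x\geq t.
\]
On $(0,t)$ its elasticity is $\eta(x/t)-\eta(x)<0$, so $\beta_t$ is nonincreasing. Since $H_d(1)=0$,
\[
H_d(1)-H_d(t)=\E\big[d(\Lambda)\,(\beta_t(x^*)-\beta_t(\Lambda))\big].
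\]
The integrand is nonnegative, which proves the first claim. As $t\uparrow1$, we have $(\beta_t(x)-1)/(1-t)\to1+\eta(x)$. Dividing by $1-t$ and applying Fatou's lemma,
\[
M(d)\geq\E\big[d(\Lambda)\,(\eta(x^*)-\eta(\Lambda))\big]>0 .
\]
This proves the second claim.
\end{proof}

\emph{Step 1: the equations have at most one solution.} For $g=f_{h,\zeta}$, the expression $xg'(x)-g(x)$ equals $0$ below $h$, equals $\Delta h$ between $h$ and $\bar h$, and equals $-(1-\alpha)\zeta x^\alpha$ above $\bar h$. So \eqref{eq:w1} and \eqref{eq:w2} together say that
\[
H_g(1)=M(g)=c.
\]
In any solution $h<1$, by \eqref{eq:w1}. If $h=0$, then \eqref{eq:w2} forces $\bar h\geq1$. In that case $g=\Delta x$ on $[0,1]$ and $H_g(1)=\lambda\Delta>c$, a contradiction. So $h>0$, the left side of \eqref{eq:w2} is positive, and $\bar h<1$.

Given two solutions, apply Lemma \ref{lem:cross} with $g$ the waterfall that has the weakly larger $\zeta$. Both have $M=c$, so they coincide on $[0,1]$. Since $0<h<\bar h<1$ for both, their parameters coincide.

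\emph{Step 2: every optimal limit schedule solves them.} Let $f$ be an optimal limit schedule, which exists by Proposition \ref{prop:rate}. The expectation $\E[f_{h,\zeta^*}(\Lambda)]$ is continuous in $h$ and zero at $h=1$. It is at least $c$ at $h=0$, because $f\leq f_{0,\zeta^*}$. Choose $h$ so that $g=f_{h,\zeta^*}$ has $H_g(1)=c$. Either $g=f$ or Lemma \ref{lem:cross} applies, and in both cases $g\in\F$.

Suppose $M(g)>c$, and view $g$ as a function on $[0,\infty)$. The maximum $c'$ of $H_g(u)/u$ over $[1,2]$ then exceeds $c$ and is attained at some $\theta>1$. We also have $H_g(u)/u\leq c$ on $(0,1]$. Therefore
\[
\tilde g(x)=\frac c{c'}\cdot\frac{g(\theta x)}\theta
\]
belongs to $\F$. But $\tilde g(x)\leq(c/c')\,\theta^{\alpha-1}\zeta^*x^\alpha$, which contradicts the definition of $\zeta^*$.

Hence $M(g)=c\leq M(f)$, and Lemma \ref{lem:cross} forces $f=g$. So $(h,\zeta^*)$ solves \eqref{eq:w1} and \eqref{eq:w2}. By Step 1 the optimal limit schedule is unique, and convergence follows from Proposition \ref{prop:rate}.

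\subsection{Proof of Proposition \ref{prop:gauss}}

Write $P=\Phi(Y)$, where $Y$ is normal with mean $\mu=\Phi^{-1}(p)/\sqrt{1-\rho}$ and variance $\sigma^2=\rho/(1-\rho)$. Let $\varphi=\Phi'$ and $\bar\Phi=1-\Phi$.

\emph{Part 1.} If $\epsilon=\bar\Phi(y)$, then $F(\epsilon)=\bar\Phi((y-\mu)/\sigma)$. Since $\varphi(y)/\bar\Phi(y)\sim y$ as $y\to\infty$,
\[
\frac{\epsilon F'(\epsilon)}{F(\epsilon)}=\frac{\bar\Phi(y)}{\varphi(y)}\cdot\frac{\varphi((y-\mu)/\sigma)}{\sigma\,\bar\Phi((y-\mu)/\sigma)}\longrightarrow\frac1{\sigma^2}=\frac1\rho-1 .
\]
Integrating $F'/F$ from $\epsilon$ to $u\epsilon$ gives Assumption \ref{as:tail}. Now apply Proposition \ref{prop:rate} and \eqref{eq:RV}.

\emph{Part 2.} Here $\sigma=\alpha=1$. With $\bar\Phi(y)=1/n$, relation \eqref{eq:RV} gives $nm_n\sim\bar\Phi(y-\mu)/\bar\Phi(y)$. This tends to zero if $\mu<0$ and to infinity if $\mu>0$. If $\mu=0$, then $P$ is uniform and $\omega_k=k+1$. Proposition \ref{prop:finite} gives $L_n=c/\lambda$.

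\emph{Parts 3 and 4.} At $x=\Phi(y)$ the density of $\Phi(Y)$ is $\varphi((y-\mu)/\sigma)/(\sigma\varphi(y))$. Its elasticity is
\[
\frac{\mu B(y)-(1-\sigma^2)\,yB(y)}{\sigma^2},\qquad\text{where }B(y)=\frac{\Phi(y)}{\varphi(y)}=\int_0^\infty e^{yu-u^2/2}\,du .
\]
Both $B$ and $yB=B'-1$ are strictly increasing. So the elasticity is nonincreasing if $\mu\leq0$ and $\sigma\leq1$, and strictly decreasing if also $\sigma<1$. Applied to $\Lambda$, this is part 4.

For part 3, it follows that $X=-\log P$ has a log-concave density on $(0,\infty)$. So does its tilt by $e^{-kX}$, for each real $k\geq0$. A nonnegative variable with a log-concave density has an increasing failure rate, and hence a second moment at most twice its squared mean (Barlow and Proschan 1975, Chapter 4). For $m(k)=\E[e^{-kX}]$ this reads $mm''\leq2(m')^2$. Thus
\[
(1/m)''=\frac{2(m')^2-mm''}{m^3}\geq0,
\]
and part 1 of Proposition \ref{prop:finite} applies.

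\subsection{Proof of Proposition \ref{prop:sectors}}

\emph{Lower bound.} Choose $\epsilon>0$ with $c(1-\epsilon)\geq A_\ell+\epsilon$. Take any contract, with value $V$ and effort set $D$. Inequality \eqref{eq:loss} holds with several sectors for the same reason as before. If $|D|<(1-\epsilon)n$, the loss is at least $\epsilon n(\lambda\Delta-c)$.

Otherwise, since the rent is nonnegative,
\[
\E[V(\G)]\geq\E[V(\G\cap D)]\geq c(1-\epsilon)n .
\]
Let $T$ be the part of $\G$ in the $\ell$ sectors with the largest $\Lambda_j$, breaking ties by index. Then $\Delta\,\E|\G\setminus T|=nA_\ell$, so \eqref{eq:S1} gives $\E[V(T)]\geq\epsilon n$. Every realization of $T$ has $m(T)\geq m_N^\ell\geq m_n^\ell$. By \eqref{eq:S2}, $V(\emptyset)\geq\epsilon nm_n^\ell$. The loss is at least the rent, and the rent is at least $V(\emptyset)$.

\emph{Upper bound.} Choose $a\in(0,1)$ with $A_{\ell-1}-\Delta a>c$. Let $k_j$ be the number of elements of $G$ in sector $j$. Let $b(G)$ be $\Delta$ times the sum of the $J-\ell+1$ smallest of the numbers $(k_j-aN)^+$. Then $b$ satisfies \eqref{eq:S1}, and $b(G)>0$ only if $k_j>aN$ in at least $\ell$ sectors. For $V=\hat b$, using \eqref{eq:RV},
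\[
V(\emptyset)\leq\Delta\,n\,m_{\lfloor aN\rfloor}^{\ell}=O(nm_n^\ell)=o(n).
\]
By the law of large numbers, $\E[V(\G)]\geq\E[b(\G)]\geq n(A_{\ell-1}-\Delta a-o(1))$. So for large $N$, the ratio $\gamma$ exceeds $c$ at the set of all projects.

If $|G\cup\{i\}|\leq aN/2$ and $V(G\cup\{i\})>0$, a maximizing $S$ in \eqref{eq:closure} has more than $aN/2$ elements in some sector. By \eqref{eq:incr}, $\gamma(D)\leq\Delta m_{\lfloor aN/2\rfloor}=o(1)$ whenever $|D|\leq aN/2$. A maximizer of $\gamma$ therefore has $|D|>aN/2$. By \eqref{eq:spread}, some sound function induces full effort with rent at most $(2J/a)V(\emptyset)$. This is $o(n)$, so its forfeiture contract satisfies limited liability for large $N$.

With Gaussian luck, $nm_n^\ell=n^{1-\ell(1/\rho-1)+o(1)}$, which gives the last claim.

\subsection{Proof of Proposition \ref{prop:bench}}

Pay $w_k/(1-p)$ if the fund has $k$ successes and no write-off and the benchmark fails. Pay zero otherwise. A GP who funds $k$ good and $j$ bad projects expects $\tilde m_jw_{k+j}$, where
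\[
\tilde m_j=\frac{\E[P^j(1-P)]}{1-p}.
\]
These are the moments of a distribution on $[0,1]$. The contract is monotone and induces the first-best strategy if $w$ satisfies \eqref{eq:M}--\eqref{eq:E} with $\tilde m_j$ in place of $m_j$ and $\tilde\Delta=(1-p)\Delta$ in place of $\Delta$.

We have $jP^j(1-P)\leq1$, and this quantity tends to zero for every $P\in[0,1]$. So $j\tilde m_j\to0$ by dominated convergence. Assumption \ref{as:fund} implies $\lambda\Delta>c/(1-p)$, that is, $\lambda\tilde\Delta>c$. Choose $a>0$ such that $g(x)=\tilde\Delta(x-a)^+$ has $H_g(1)>c$. As shown for $q$ in the proof of Proposition \ref{prop:rate}, $H_g(t)/t$ is nondecreasing and strictly below $H_g(1)$ for $t<1$. So \eqref{eq:slack} holds with $\epsilon=1/2$.

Lemma \ref{lem:build} now gives a feasible $w$ with rent at most $2\Delta n\,\tilde m_{\lfloor an\rfloor}$, which tends to zero. Since $w_k/(1-p)\leq w_0/(1-p)+k\Delta$ and $w_0\to0$, limited liability holds for large $n$.

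\section{Appendix B: Robustness}

\subsection{Contracts without forfeiture}

The sublinear rent relies on the LP's ability to punish a write-off by more than the capital lost. Under Assumption \ref{as:tail}, the probability $\nu$ below is positive, so without this ability the loss is of order $n$ for every $\alpha$.

\begin{proposition}
Suppose pay must be a function $s(y)\geq0$ of total cash flow $y$, with $s(y)$ and $y-s(y)$ nondecreasing over all outcomes. Let $\nu=\Pr(P>1-c/(4R))$. Then the smallest loss $L_n'$ satisfies
\[
\liminf_n\frac{L_n'}n\geq\min\Big\{\frac{\lambda\Delta-c}2,\ \frac{c\nu}4\Big\}.
\]
\end{proposition}

\begin{proof}
If $|D|<n/2$, apply \eqref{eq:loss}. Otherwise expected pay is at least $cn/2$, so $s(nR)\geq cn/2$. Since $y-s(y)$ is nondecreasing, $s(y)\geq cn/4$ whenever $y\geq nR-cn/4$. If the GP exerts no effort and funds every project, her fraction of successes converges to $P$. She therefore obtains at least $(cn/4)(\nu-o(1))$, where the error does not depend on the contract. Her rent, and hence the loss, is at least this amount.
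\end{proof}

\subsection{Unequal bad projects}

The exponent does not depend on bad projects being identical.

\begin{proposition}
In the Gaussian model, let bad project $i$ succeed with probability $p_i\in[\underline p,\bar p]$. Suppose $\underline p>0$ and Assumptions \ref{as:npv} and \ref{as:fund} hold at $\bar p$. Then $L_n=n^{2-1/\rho+o(1)}$.
\end{proposition}

\begin{proof}
The optimal schedule for $\bar p$ still deters every gamble and still induces full effort. Proposition \ref{prop:gauss} therefore gives the upper bound.

For the lower bound, a contract that induces effort on $e$ projects has $s(R,\dots,R)\geq ce$. By exerting no effort and funding everything, the GP obtains at least $ce\,\underline m_n$, where $\underline m_n=n^{1-1/\rho+o(1)}$ is computed at $\underline p$. Inequality \eqref{eq:loss} still holds, and it shows that the loss is at least $n\min\{\lambda\Delta-c,\ c\,\underline m_n\}$.
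\end{proof}

\end{document}
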